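\documentclass[11pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Log-supermodular entropy power and Young inequalities]{An Asymptotic Entropy Power Inequality and a Sharp Young Inequality under Log-Supermodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Madiman, Melbourne and Roberto proved an entropy power inequality for summands with a log-supermodular joint density, in which each summand is conditioned on all the others. For many real summands, we remove the conditioning up to a small error. If the $n$ summands have variances at most $\sigma^2$ and their sum has finite Fisher information $J$, then Shannon's inequality holds up to the factor $1-C(K^8/n)^{1/40}$, where $K=1+n\sigma^2J$ and $C$ is universal. No decay of correlations is assumed. For vectors of any dimension, we extend the sharp Young inequality and its converse to log-supermodular densities, using mixed norms with suitably ordered exponents. The conditional entropy power inequality is a consequence.
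\end{abstract}
\maketitle

\section{Introduction}

A random vector $X$ in $\R^d$ with density $f$ has \emph{entropy} $h(X)=-\int f\log f$ and \emph{entropy power} $N(X)=e^{2h(X)/d}$. The entropy power inequality (EPI) of Shannon \cite{Sha48} and Stam \cite{Sta59} asserts that the sum $W$ of independent random vectors $X_1,\dots,X_n$ satisfies
\begin{equation}\label{eq:epi}
N(W)\ge \sum_{i=1}^n N(X_i).
\end{equation}
It can be obtained as a limit of the sharp Young inequality of Beckner \cite{Bec75} and Brascamp and Lieb \cite{BL76}; see \cite{DCT91}.

Several authors have asked what remains of \eqref{eq:epi} without independence. Takano \cite{Tak96}, Johnson \cite{Joh04} and Rioul \cite{Rio11} gave sufficient conditions in terms of the Fisher information of Gaussian perturbations of the summands. The work closest to ours is that of Madiman, Melbourne and Roberto \cite[Theorem 1.1 and Corollary 5.5]{MMR}, see also \cite{MMR2}. For a log-supermodular joint density with finite entropy and finite second moments, they proved
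\begin{equation}\label{eq:mmr}
N(W)\ge\sum_{i=1}^n e^{\frac2d h(X_i|X_j,\,j\ne i)}.
\end{equation}
Compared with \eqref{eq:epi}, each term is reduced by a factor that is exponential in the mutual information between $X_i$ and the other summands. This information can only grow as more summands are added.

We improve \eqref{eq:mmr} in two directions. Our main result is that for a large number of real summands, whose sum is not too irregular, almost none of this loss is necessary. Here $I(W)$ denotes Fisher information.

\begin{thm}\label{thm:main}
There is a universal constant $C$ with the following property. Let $X_1,\dots,X_n$ be real random variables with a log-supermodular joint density and variances at most $\sigma^2$. Suppose that $K:=1+n\sigma^2I(W)$ is finite. Then
\[
N(W)\ \ge\ \Big(1-C\big(K^8/n\big)^{1/40}\Big)\sum_{i=1}^nN(X_i).
\]
\end{thm}

Thus \eqref{eq:epi} holds asymptotically, with its optimal constant, whenever $K=o(n^{1/8})$. The Fisher information inequality of \cite{MMR} gives $K\le1+\sigma^2I(X_1,\dots,X_n)/n$, so bounded variances and bounded Fisher information per coordinate are enough. Also, if each $X_i$ is the sum of a variable of variance at most one and its own independent standard Gaussian, then $K\le3$, however strong the dependence is.

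Under summability assumptions on the covariances, sums of positively dependent variables obey central limit theorems \cite{New80,Joh01}. Theorem \ref{thm:main} makes no such assumption, and it can be nearly tight when $W$ is far from Gaussian (Section \ref{sec:final}). For stationary sequences, the Fisher information hypothesis may be replaced by one on the entropy rate.

\begin{coro}\label{cor:stat}
Let $(X_i)_{i\ge1}$ be a stationary real sequence with finite variance and log-supermodular finite-dimensional densities. If $\lim_n\frac1nh(X_1,\dots,X_n)>-\infty$, then
\[
\liminf_{n\to\infty}h\Big(\frac{X_1+\dots+X_n}{\sqrt n}\Big)\ge h(X_1).
\]
\end{coro}

The analogue of Theorem \ref{thm:main} is false for $d=2$. Our second result holds for every $d$ and every $n\ge2$, and has no error term. For $f$ on $(\R^d)^n$, let $\|f\|_{p_1,\dots,p_n}$ be obtained by taking the $L^{p_n}$ norm in $x_n$, then the $L^{p_{n-1}}$ norm in $x_{n-1}$, and so on.

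\begin{thm}\label{thm:young}
Let $X_1,\dots,X_n$ be $\R^d$-valued with log-supermodular joint density $f$, and let $q$ be the density of $W$. Let $0<\lambda_1\le\dots\le\lambda_n$ have sum one, let $0<r<\infty$, and define $p_i$ by $1-1/p_i=\lambda_i(1-1/r)$. If $r>1$, then
\[
\|q\|_r\le\kappa^d\,\|f\|_{p_1,\dots,p_n},\qquad
\kappa:=r^{-\frac1{2r}}\prod_{i=1}^np_i^{\frac1{2p_i}}\lambda_i^{\frac12-\frac1{2p_i}} .
\]
If $r<1$, the reverse inequality holds.
\end{thm}

The constant $\kappa$ is that of \cite{Bec75,BL76}, and so is attained by independent Gaussians. Letting $r\to1$ gives an inequality that implies \eqref{eq:mmr} (Remark \ref{rem:limit}).

Section \ref{sec:notn} collects notation and known facts. Section \ref{sec:mart} proves a martingale inequality, from which Theorem \ref{thm:main} and Corollary \ref{cor:stat} are derived in Section \ref{sec:epi}. Theorem \ref{thm:young} is proved in Section \ref{sec:young}. Section \ref{sec:final} discusses examples and the limits of the results.

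\section{Notation and definitions}\label{sec:notn}

We write $X=(X_1,\dots,X_n)$ and $X_1^k=(X_1,\dots,X_k)$. The sum $W$ has density $q$ and Fisher information $I(W)=\int|\nabla q|^2/q$. Mutual information is denoted by $I(\cdot\,;\cdot)$ and discrete entropy by $H$. The letter $Z$ stands for a standard Gaussian vector independent of $X$, and $C$ for a universal constant that may change between occurrences. The Euclidean, $\ell^1$ and $\ell^\infty$ norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$, and $\TV(\chi)$ is the total variation of a function $\chi$ on $\R$. Monotonicity always refers to the coordinatewise order. We will use the standard fact that $h(X+\delta Z)$ decreases to $h(X)$ as $\delta\downarrow0$ when $X$ has finite second moments.

A function $f\colon\R^m\to[0,\infty)$ is \emph{log-supermodular} if
\[
f(x)f(y)\le f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y,
\]
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Call a density \emph{regular} if it is positive everywhere, has everywhere finite marginal densities, and has finite second moments. The following two facts can be found in Karlin and Rinott \cite{KR80}; for Gaussian convolution see also \cite[Corollary 4.3]{MMR2}.

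\begin{enumerate}
\item[(F1)] Log-supermodularity is preserved by products, positive powers, integration in some of the variables, and convolution with an isotropic Gaussian density. Every nonnegative function of one coordinate is log-supermodular.
\item[(F2)] If $X\in\R^n$ has a regular log-supermodular density and $F$ is nondecreasing, then $\E[F(X)\,|\,X_1^k=x]$ is nondecreasing in $x$.
\end{enumerate}
We need one consequence of (F2).
\begin{enumerate}
\item[(F3)] For such $X$ and each $j$, one can write $X=\gamma(X_j,G)$, where $G$ is a function of $X$ that is independent of $X_j$, and $\gamma$ is nondecreasing in its first argument.
\end{enumerate}
Indeed, relabel so that $j=1$. For $k\ge2$ let $G_k$ be the conditional distribution function of $X_k$ given $X_1^{k-1}$, evaluated at $X_k$. Then $G=(G_2,\dots,G_n)$ is independent of $X_1$. The variable $X_k$ is recovered as a conditional quantile, which is nondecreasing in $X_1^{k-1}$ by (F2).

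\section{A martingale inequality for dependent random variables}\label{sec:mart}

In this section $X\in\R^n$ has a regular log-supermodular density. For a square integrable $F=F(X)$, put $F_k(X_1^k)=\E[F|X_1^k]$. Let $X_k'$ be a conditionally independent copy of $X_k$ given $X_1^{k-1}$, and define
\[
\Delta_kF=F_k(X_1^{k-1},X_k\vee X_k')-F_k(X_1^{k-1},X_k\wedge X_k').
\]
The operator $\Delta_k$ is linear, and by (F2) we have $\Delta_kF\ge0$ for nondecreasing $F$. Writing a covariance in terms of two copies gives
\begin{equation}\label{eq:cov}
\tfrac12\E\big[\Delta_kF\,\Delta_k\tilde F\,\big|\,X_1^{k-1}\big]=\E\big[(F_k-F_{k-1})\tilde F\,\big|\,X_1^{k-1}\big].
\end{equation}
In particular $\Cov(F,\tilde F)=\frac12\sum_k\E[\Delta_kF\Delta_k\tilde F]$.

Let $\varphi\colon\R\to[-D/2,D/2]$ be increasing and $1$-Lipschitz, and set
\[
Y_i=\varphi(X_i),\qquad T=\sum_iY_i,\qquad V=\sum_i\Var Y_i.
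\]
The next proposition says roughly that $\sqrt V\,\E\Psi'(W)\le(\E\Psi(W)^2)^{1/2}$ for a piecewise increasing $\Psi$, whose downward jumps are compensated by a function $\Theta$. The point is that $V$ is built from the marginal variances.

\begin{prop}\label{prop:mart}
Let $\chi,\Psi,\Theta$ be functions on $\R$, with $\chi\ge0$ of bounded variation, $\Psi$ bounded, and $\Theta$ nondecreasing of at most linear growth. Assume that
\begin{equation}\label{eq:dom}
(\Psi+\Theta)(s')-(\Psi+\Theta)(s)\ge\int_s^{s'}\chi\qquad\text{for all }s\le s'.
\end{equation}
Then
\[
V\,\E\chi(W)\le\sqrt{V\,\E\Psi(W)^2}+4D\,\TV(\chi)\sqrt{\Var T}+D\sum_{k=1}^n\E\,\Delta_k\Theta(W).
\]
\end{prop}

\begin{proof}
We control non-monotone functions by monotone ones, a device going back to Newman \cite{New80}. Let $\Xi(s)$ be the variation of $\chi$ on $(-\infty,s]$. We claim that for fixed $c\in[0,\infty)^n$ and $m\in[-D/2,D/2]^n$,
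\begin{equation}\label{eq:mono}
|c|_\infty(\Psi+\Theta)(W)+D|c|_1\,\Xi(W)-\chi(W)\langle c,Y-m\rangle
\end{equation}
is a nondecreasing function of $X$. Take $x\le x'$, with corresponding values $y,y'$ of $Y$ and $s,s'$ of $W$, and let $\chi_*=\inf_{[s,s']}\chi$. Then
\begin{align*}
\chi(s')&\langle c,y'-m\rangle-\chi(s)\langle c,y-m\rangle\\
&=\chi_*\langle c,y'-y\rangle+(\chi(s')-\chi_*)\langle c,y'-m\rangle-(\chi(s)-\chi_*)\langle c,y-m\rangle\\
&\le|c|_\infty\,\chi_*(s'-s)+D|c|_1\big(\Xi(s')-\Xi(s)\big),
\end{align*}
and the claim follows from \eqref{eq:dom}.

Let $m_k=\E[Y|X_1^k]$. Applying $\Delta_k$ to \eqref{eq:mono} gives an inequality valid for all $c$ and $m$. We may therefore substitute $c=\Delta_kY\ge0$ and $m=m_{k-1}$ in it. Since $|\Delta_kY|_\infty\le D$ and $|\Delta_kY|_1=\Delta_kT$, we get, omitting the argument $W$,
\[
\big\langle\Delta_kY,\ \Delta_k(\chi Y)-m_{k-1}\Delta_k\chi\big\rangle
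\le|\Delta_kY|\,|\Delta_k\Psi|+D\,\Delta_kT\,\Delta_k\Xi+D\,\Delta_k\Theta .
\]
Take half the expectation and sum over $k$. By \eqref{eq:cov} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Q}
\E[\chi(W)Q]\le\sqrt{V\,\E\Psi(W)^2}+D\,\TV(\chi)\sqrt{\Var T}+D\sum_k\E\,\Delta_k\Theta(W),
\end{equation}
where
\[
Q=\sum_k\langle m_k-m_{k-1},Y-m_{k-1}\rangle=|Y-m_0|^2-\sum_k\langle m_k-m_{k-1},m_{k-1}-m_0\rangle .
\]
The last sum consists of martingale differences, so $\E Q=V$. The variance of that sum is
\[
\tfrac12\sum_k\E\langle\Delta_kY,m_{k-1}-m_0\rangle^2\le\tfrac12D^2\sum_k\E(\Delta_kT)^2=D^2\Var T.
\]
Both functions $2DT\pm|Y-m_0|^2$ are nondecreasing. Hence $\big|\Delta_k|Y-m_0|^2\big|\le2D\Delta_kT$, and so $\Var|Y-m_0|^2\le4D^2\Var T$. It follows that $\sqrt{\Var Q}\le3D\sqrt{\Var T}$ and
\[
\E[\chi(W)Q]\ge V\,\E\chi(W)-3D\,\TV(\chi)\sqrt{\Var T}.
\]
Together with \eqref{eq:Q}, this proves the proposition.
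\end{proof}

To control the last term of Proposition \ref{prop:mart}, we reveal the coordinates in a random order.

\begin{prop}\label{prop:order}
Suppose that $n\ge2$ and $\E X_i^2\le1$ for all $i$. Let $O$ be a random vector, and let $\omega$ be a uniform permutation of $\{1,\dots,n\}$ independent of $(X,O)$. Form the operators $\Delta_k$ under the conditional law of $X$ given $O$, with the coordinates taken in the order $\omega$. Then
\[
\sum_{k=1}^n\E|\Delta_kW|\le Cn\log n .
\]
\end{prop}

\begin{proof}
For $1\le k<n$, the variance bound for sampling without replacement gives
\[
\tfrac12\sum_{l>k}\E(\Delta_lW)^2=\E\Var\big(W\,\big|\,O,\omega,X_{\omega(1)},\dots,X_{\omega(k)}\big)
\le\E\Big(W-\frac nk\sum_{i\le k}X_{\omega(i)}\Big)^2\le\frac{n^2}k .
\]
Thus $\sum_{k<l\le\min(2k,n)}\E|\Delta_lW|\le\sqrt2\,n$. Sum this over $k=1,2,4,\dots$, and use $\frac12\E(\Delta_1W)^2\le\E W^2\le n^2$ for the first term.
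\end{proof}

\section{EPI for many summands via a noisy observation}\label{sec:epi}

Proposition \ref{prop:mart} is useful when $\Var T$ is much smaller than $n^2$. We arrange this by conditioning on a weak Gaussian observation. This way of reducing correlations is due to Eldan \cite{Eld18}, and we use it in the form given by El Alaoui and Montanari \cite{EM21}. The conditioning lowers the entropy of each summand. By monotonicity, we will show that the loss is at most about the entropy of a coarse quantization of $W$, and the same entropy is then recovered in the lower bound for $h(W)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Replacing $X$ by $X+\delta Z$ preserves log-supermodularity, does not increase $I(W)$, and does not decrease any $N(X_i)$. Since we may let $\delta\to0$ at the end, we assume that the density of $X$ is a Gaussian convolution. It is then regular, $q$ is smooth and positive, and $h(W)$ and the $h(X_i)$ are finite. By translation and scaling, we also assume $\E X_i=0$ and $\sigma=1$.

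Put $\eps=(K^8/n)^{1/40}$. We may suppose $\eps\le\frac12$. It suffices to show that
\begin{equation}\label{eq:goal}
h(W)\ge\sum_i\lambda_ih(X_i)+\tfrac12H(\lambda)-C\eps
\end{equation}
for every positive probability vector $\lambda$. Indeed, taking $\lambda_i$ proportional to $N(X_i)$ then gives $N(W)\ge e^{-2C\eps}\sum_iN(X_i)$. We use the parameters
\[
D=\pi\eps^{-1/2},\qquad \alpha=\eps^{5/2}K^{-1/2},\qquad t=K^3\eps^{-14}n^{-1},\qquad L=\eps^{-7/2}\sqrt{Kn}\,\log^2n .
\]
Since $\sqrt n=K^4\eps^{-20}$ and $\log^2n\le Cn^{1/40}=CK^{1/5}/\eps$, we have
\begin{equation}\label{eq:tDL}
tDL=\pi K^{-1/2}\eps^2\log^2n\le C\eps .
\end{equation}

\medskip\noindent\emph{Step 1: the observation.}
Let $\varphi(x)=\eps^{-1/2}\arctan(\eps^{1/2}x)$, $Y_i=\varphi(X_i)$ and $T=\sum_iY_i$. Then $\E Y_i^2\le1$ and
\begin{equation}\label{eq:trunc}
h(X_i)=h(Y_i)+\E\log(1+\eps X_i^2)\le h(Y_i)+\eps .
\end{equation}
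Set $O=\sqrt t\,Y+Z$ and $V=\sum_i\Var(Y_i|O)$. Conditioning on $O$ multiplies the density of $X$ by bounded positive functions of single coordinates. The conditional density is therefore regular and log-supermodular. Estimating $T$ by $t^{-1/2}\sum_iO_i$ shows that
\begin{equation}\label{eq:varT}
\E\Var(T|O)\le n/t.
\end{equation}
From now on, the $\Delta_k$ are formed as in Proposition \ref{prop:order}.

\medskip\noindent\emph{Step 2: the quantization.}
For $u\in[0,L)$ let $\Theta_u(s)=\lfloor(s-u)/L\rfloor$. The average of $\Theta_u(s)$ over $u$ is $s/L-1$. By linearity of $\Delta_k$ and Proposition \ref{prop:order}, we can fix $u$ such that
\begin{equation}\label{eq:flux}
\sum_k\E\,\Delta_k\Theta_u(W)\le\frac{Cn\log n}L .
\end{equation}
Consider the cells $J_l=[u+lL,u+(l+1)L)$, $l\in\mathbb Z$. Write $w_l=\mathbb P(W\in J_l)$ and $M_l=\sup_{J_l}q$. We have $M_l\le w_l/L+\int_{J_l}|q'|$ and $\int|q'|\le\sqrt{I(W)}\le\sqrt{K/n}$, so
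\begin{equation}\label{eq:M}
\sum_lM_l\le2\sqrt{K/n}.
\end{equation}
Call $J_l$ \emph{heavy} if $w_l\ge\alpha$. Let $A$ be the event that $W$ lies in a heavy cell, and put
\[
\beta=\mathbb P(A^c),\qquad H_0=\sum_{l\text{ heavy}}w_l\log\frac1{w_l}.
\]
Terms with a factor $\beta$ are understood to vanish when $\beta=0$.

\medskip\noindent\emph{Step 3: the entropy of the sum.}
We compare the law of $W$ on each heavy cell with a Gaussian by monotone transport, in the spirit of \cite{Rio17}. Let $\Phi$ be the standard normal distribution function, and define $g$ on $[0,1]$ by $g(\frac12)=0$ and $g'=\min\{(\Phi^{-1})',1/\eps\}$. We have $|g|\le|\Phi^{-1}|$, $(\Phi^{-1})'(v)\le C/\min(v,1-v)$ and $\int_0^1\log(\Phi^{-1})'=\frac12\log(2\pi e)$. Hence
\begin{equation}\label{eq:g}
\int_0^1g^2\le1,\qquad\int_0^1\log g'\ge\tfrac12\log(2\pi e)-C\eps,\qquad B:=\sup|g|\le C\log n .
\end{equation}
On a heavy cell $J_l$ define
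\[
U(s)=\frac1{w_l}\int_{u+lL}^sq,\qquad\Psi=g(U),\qquad\chi=\Psi'=\frac{g'(U)\,q}{w_l},
\]
and let $\Psi=\chi=0$ on the other cells. Given that $W$ lies in a specified heavy cell, $U(W)$ is uniform on $[0,1]$. In particular $\E\Psi(W)^2\le1$. The function $\Psi$ jumps only at the ends of cells, by at most $2B$, so \eqref{eq:dom} holds with $\Theta=2B\Theta_u$.

The function $g'$ is at most $1/\eps$ and is monotone on each half of $[0,1]$. A heavy cell $J_l$, including its endpoints, thus contributes at most $(\alpha\eps)^{-1}(\int_{J_l}|q'|+4M_l)$ to $\TV(\chi)$. It contributes at most $M_l/\eps$ to $\E\chi(W)$. By \eqref{eq:M},
\begin{equation}\label{eq:chi}
\TV(\chi)\le\frac9{\alpha\eps}\sqrt{K/n},\qquad\E\chi(W)\le\frac2\eps\sqrt{K/n}.
\end{equation}

Apply Proposition \ref{prop:mart} conditionally on $(O,\omega)$. It reads $aV\le b\sqrt V+\eta$, where $a=\E[\chi(W)|O]$, $b=\E[\Psi(W)^2|O]^{1/2}$, and $\eta\ge0$ is the sum of the two error terms. Multiplying by $a$ and solving the quadratic inequality gives $a\sqrt V\le b+\sqrt{a\eta}$. By \eqref{eq:varT}, \eqref{eq:flux} and \eqref{eq:chi},
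\[
\E a\cdot\E\eta\le C\bigg(\frac{K^{3/2}}{\eps^5\sqrt{nt}}+\frac{\sqrt{Kn}\,\log^2n}{\eps^{3/2}L}\bigg)\le C\eps^2 .
\]
Consequently $\E[\chi(W)\sqrt V]\le1+C\eps$. Since $\log x\le x-1$, this implies
\[
\E\big[\one_A\log(\chi(W)\sqrt V)\big]\le\beta+C\eps.
\]
On a heavy cell, $-\log q=\log(1/w_l)+\log g'(U)-\log\chi$. With \eqref{eq:g}, we obtain
\[
\E[-\one_A\log q(W)]\ge H_0+\tfrac12\E[\one_A\log(2\pi eV)]-\beta-C\eps .
\]
For the other cells, \eqref{eq:M} gives $\E[\one_{A^c}\,q(W)]\le\alpha\sum_lM_l\le2\eps^{5/2}/\sqrt n$. Applying Jensen's inequality on $A^c$ and adding the two contributions, we get
\begin{equation}\label{eq:lower}
h(W)\ge H_0+\tfrac12\E[\one_A\log(2\pi eV)]+\beta\log\frac{\beta\sqrt n}{2e\,\eps^{5/2}}-C\eps .
\end{equation}

\medskip\noindent\emph{Step 4: the entropies of the summands.}
On $A$, let $\Lambda$ be the index of the cell containing $W$, and let $O'=O$. On $A^c$, give both $\Lambda$ and $O'$ a dummy value $*$. Then $H(\Lambda)=H_0+\beta\log(1/\beta)$. Fix $j$ and write $X=\gamma(X_j,G)$ as in (F3). Since $G$ is independent of $Y_j$,
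\[
I(Y_j;O')\le I(Y_j;O'\,|\,G)\le I(Y;\Lambda,O'\,|\,G)\le H(\Lambda)+I(Y;O'\,|\,G,\Lambda).
\]
Condition on $G$ and on $\Lambda=l\ne*$. Any two possible values $x,x'$ of $X$ are then comparable, and their sums lie in $J_l$. Hence $|x-x'|_1\le L$, and the corresponding values of $Y$ satisfy
\[
|y-y'|^2\le|y-y'|_\infty|y-y'|_1\le DL.
\]
The noise $Z$ is independent of $(X,G,\Lambda)$. So the Gaussian channel bound
\[
I(Y;\sqrt t\,Y+Z)\le\tfrac t2\,\E|Y-\E Y|^2
\]
applies to this conditional law, and gives at most $tDL$. When $\Lambda=*$, the variable $O'$ is constant. By \eqref{eq:tDL}, we conclude that
\begin{equation}\label{eq:info}
I(Y_j;O')\le H_0+\beta\log(1/\beta)+C\eps .
\end{equation}

Next we bound $h(Y_j|O')$ by the cross entropy with a Gaussian law. On $A$ we use mean $\E[Y_j|O]$ and variance $\lambda_jV$, and on $A^c$ we use mean zero and variance $1/\beta$. Since $\E\big[|Y-\E[Y|O]|^2/V\big]=1$ and $\E Y_j^2\le1$,
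\[
\sum_j\lambda_jh(Y_j|O')\le\tfrac12\E[\one_A\log(2\pi V)]-\frac{1-\beta}2H(\lambda)+\frac12+\frac\beta2\log\frac{2\pi e}\beta .
\]
Now use $h(Y_j)=h(Y_j|O')+I(Y_j;O')$, together with \eqref{eq:trunc}, \eqref{eq:info} and $H(\lambda)\le\log n$. This yields
\begin{equation}\label{eq:upper}
\sum_j\lambda_jh(X_j)+\tfrac12H(\lambda)\le H_0+\tfrac12\E[\one_A\log(2\pi eV)]+\beta\log\frac{C\sqrt n}{\beta^{3/2}}+C\eps .
\end{equation}
As $V\le nD^2$, this also shows that $\E[\one_A\log V]$ is finite. Subtracting \eqref{eq:lower} from \eqref{eq:upper} leaves
\[
\sum_j\lambda_jh(X_j)+\tfrac12H(\lambda)-h(W)\le\frac52\,\beta\log\frac{C\eps}\beta+C\eps\le C\eps,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stat}]
Let $X_i(v)=X_i+\sqrt v\,Z_i$ and $W_n(v)=\sum_{i\le n}X_i(v)$. For fixed $v>0$ we have $I(W_n(v))\le1/(nv)$, so Theorem \ref{thm:main} gives
\[
\liminf_nh\big(W_n(v)/\sqrt n\big)\ge h(X_1(v))\ge h(X_1).
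\]
By \cite[Proposition 3.1 and the proof of Corollary 5.5]{MMR}, log-supermodularity implies $I(W_n(v))\le n^{-2}I(X_1^n(v))$. Integrating this with de Bruijn's identity gives
\[
h(W_n(v))-h(W_n(0))\le\tfrac1n\big[h(X_1^n(v))-h(X_1^n)\big].
\]
Let $\bar h$ be the entropy rate of $(X_i)$. By subadditivity, the limit of the right side as $n\to\infty$ is at most $\frac1mh(X_1^m(v))-\bar h$ for every $m$. This tends to zero when first $v\to0$ and then $m\to\infty$.
\end{proof}

\section{Young's inequality for log-supermodular densities}\label{sec:young}

We adapt Barthe's transport proof of the sharp Young inequality \cite{Bar98}; see also \cite{Rio17}. His product map is replaced by a Knothe map built from the mixed norm. Log-supermodularity gives the additional derivatives the right sign.

\begin{proof}[Proof of Theorem \ref{thm:young}]
Write $\theta=1-1/r$. The statement is homogeneous in $f$, so we need not normalize it. Suppose first that $f$ is smooth and positive on a closed cube and vanishes outside it.

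List the $m=nd$ scalar variables $x_{i,a}$ as $u_1,\dots,u_m$, in the order
\[
x_{1,1},\dots,x_{n,1},\ x_{1,2},\dots,x_{n,2},\ \dots,\ x_{n,d},
\]
and put $\rho_k=p_i$ when $u_k=x_{i,a}$. Let $f_m=f$ and $f_{k-1}=(\int f_k^{\rho_k}\,du_k)^{1/\rho_k}$. Then $f_0$ is a number, $\nu_k=(f_k/f_{k-1})^{\rho_k}$ is a probability density in $u_k$, and $f=f_0\prod_k\nu_k^{1/\rho_k}$. By (F1) each $f_k^{\rho_k}$ is log-supermodular. Thus $\nu_k$ increases in the likelihood ratio order, and hence stochastically, as $u_1^{k-1}$ increases.

Define $\tau_1(z),\dots,\tau_m(z)$ successively by
\[
\int_{-\infty}^{\tau_k}\nu_k(\tau_1,\dots,\tau_{k-1},s)\,ds=\int_{-\infty}^{z_k}\sqrt{\rho_k}\,e^{-\pi\rho_ks^2}ds .
\]
The map $\tau$ is a triangular diffeomorphism from $\R^m$ onto the interior of the cube, and all its partial derivatives are nonnegative. Denote its diagonal derivatives by $\ell_{i,a}>0$. Differentiating the defining identities gives
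\begin{equation}\label{eq:jac}
f(\tau(z))\det D\tau(z)=c\,e^{-\pi|z|^2}P(z)^\theta,\qquad c=f_0\prod_ip_i^{d/(2p_i)},\quad P=\prod_{i,a}\ell_{i,a}^{\lambda_i}.
\end{equation}

Decompose $z=y+(\sqrt{\lambda_1}\,w,\dots,\sqrt{\lambda_n}\,w)$ orthogonally, with $w\in\R^d$. Let $S_y(w)\in\R^d$ be the sum of the $n$ vector components of $\tau(z)$. The $a$-th coordinate of $S_y$ depends only on $w_1,\dots,w_a$, and its derivative in $w_a$ is at least
\[
\sum_i\sqrt{\lambda_i}\,\ell_{i,a}\ge\prod_i\big(\ell_{i,a}/\sqrt{\lambda_i}\big)^{\lambda_i}.
\]
So $S_y$ is injective, with Jacobian $\mathcal J\ge P\prod_i\lambda_i^{-d\lambda_i/2}$. For fixed $y$, regard \eqref{eq:jac} as a density in $w$, and let $q_y$ be the density of its image under $S_y$. Then $q=\int q_y\,dy$ and
\[
\|q_y\|_r=c\,e^{-\pi|y|^2}\Big(\int e^{-\pi r|w|^2}(P/\mathcal J)^{r-1}dw\Big)^{1/r}.
\]
This is at most $\kappa^df_0e^{-\pi|y|^2}$ if $r>1$, and at least this if $r<1$. Minkowski's integral inequality, which reverses for $r<1$, gives $\|q\|_r\le\kappa^df_0$ in the first case and $\|q\|_r\ge\kappa^df_0$ in the second.

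One passes from $f_0$ to $\|f\|_{p_1,\dots,p_n}$ by interchanging adjacent norms. Each interchange moves an $L^{p_j}$ norm inside an $L^{p_i}$ norm, with $i<j$. If $r>1$, then $p_i\le p_j$, and by Minkowski's inequality the value does not decrease. If $r<1$, then $p_i\ge p_j$, and it does not increase. This proves the theorem for such $f$.

For general $f$, fix a cube $R$. Convolve $f\one_R$ with a Gaussian of covariance $\delta^2\mathrm{Id}$ and restrict the result to $R$. The case just proved applies to this function $f^\delta$. As $\delta\to0$ it converges to $f\one_R$ in $L^1$, and so do the respective images under the sum map. For $r>1$ we pass to the limit using $\|f^\delta\|_{p_1,\dots,p_n}\le\|f\|_{p_1,\dots,p_n}$ and Fatou's lemma. For $r<1$ all exponents are below one, so both sides are continuous under $L^1$ convergence on bounded sets. Finally, let $R$ increase to the whole space and use monotone convergence.
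\end{proof}

\begin{remark}\label{rem:limit}\normalfont
For a probability density that is smooth and positive on a cube, both sides in Theorem \ref{thm:young} equal one at $r=1$. Comparing their derivatives in $\theta$ there gives
\begin{equation}\label{eq:chain}
h(W)\ge\sum_i\lambda_ih(X_i|X_1^{i-1})+\tfrac d2H(\lambda),\qquad\lambda_1\le\dots\le\lambda_n .
\end{equation}
This extends to all log-supermodular densities with finite entropy and finite second moments. Indeed, condition $X+\delta Z$ on a large cube. As the cube grows, all the entropies converge by dominated convergence, because the densities involved are bounded and have finite second moments. Then let $\delta\to0$.

To recover \eqref{eq:mmr}, take $\lambda_i$ proportional to the $i$-th term on its right side, relabel so that the weights increase, and use $h(X_i|X_1^{i-1})\ge h(X_i|X_j,j\ne i)$.
\end{remark}

\section{Final remarks and comparison with earlier work}\label{sec:final}

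\subsection{On the inequality of Madiman, Melbourne and Roberto}
Let $\xi$ be uniform on $\{1,\dots,k\}$ and independent of $Z$, and let $X_i=a\xi+Z_i$ with $a>0$. The joint density is $e^{-|x|^2/2}$ times a log-convex function of $\sum_ix_i$, so it is log-supermodular. For fixed $a$ and $k$, the quantity $K$ is bounded in $n$. As $n\to\infty$, the value of $\xi$ can be recovered from $W$, or from any $n-1$ summands, with error probability tending to zero. Hence
\[
\tfrac1nN(W)\to2\pi e\,k^2,\qquad e^{2h(X_i|X_j,\,j\ne i)}\to2\pi e .
\]
On the other hand, $N(X_i)\to2\pi e\,k^2$ as $a\to\infty$. In this iterated limit Theorem \ref{thm:main} is tight, while \eqref{eq:mmr} loses the arbitrarily large factor $k^2$.

\subsection{On vector-valued summands}
Let $X_1$ be standard Gaussian in $\R^2$, and let
\[
X_2=\rho\,(X_{1,2},X_{1,1})+\sqrt{1-\rho^2}\,Z,\qquad0<\rho<1.
\]
The pair has a log-supermodular density, and
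\[
h(X_1+X_2)=h(X_1)+\log2+\tfrac12\log(1-\rho^2),\qquad h(X_2|X_1)=h(X_1)+\log(1-\rho^2).
\]
Independent copies of this pair give $N(W)=\sqrt{1-\rho^2}\,\sum_iN(X_i)$ for every even $n$, with bounded variances and bounded $nI(W)$. So Theorem \ref{thm:main} does not extend to $d=2$. The same pair gives equality in \eqref{eq:chain} for equal weights, and violates it when $\lambda_1>\lambda_2$ and $\rho$ is close to one. Thus the ordering of the weights cannot be dropped from Theorem \ref{thm:young}.

\subsection{On the error term}
Theorem \ref{thm:main} is informative only when $n$ is large compared with $K^8$, and we have not optimized the exponents. We do not know whether \eqref{eq:epi} holds with no error term for every number of real summands with a log-supermodular joint density.

\end{document}
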